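# A numerical radius bound for the structured stability radius of dissipative Hamiltonian systems, and limits of the mapping approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baghel, Gillis and Sharma used dissipative mappings to bound from below the Frobenius-norm distance to asymptotic instability of $\dot x=(J-R)Qx$ under joint structure-preserving perturbations of $J$ and $R$. Their proof relies on a mapping that is not of minimal norm in general. We show that their complex bound holds nevertheless, and improve it to the reciprocal of the peak numerical radius of the transfer function. Among bounds obtained by assigning to one input–output pair a quasiconcave cost, no smaller than the unstructured cost, the new bound is the largest valid one. It exceeds the unstructured radius by a factor of at most $\sqrt2$, which is sharp. In contrast, for unrestricted complex perturbations, $Q=I$ and bounded $J-R$, the structured radius can be of the order of the cube root of the unstructured radius, and no larger. For real perturbations we show that the proposed bound is false, and give a valid symmetrized version.

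## 1 Introduction

This paper studies lower bounds for the structured stability radius that come from a mapping problem $\Delta u=v$. We ask three questions about the bounds of Baghel, Gillis and Sharma [1].

1. *Validity*: do they hold?
2. *Optimality*: what is the best bound of the same kind?
3. *Accuracy*: how far can such a bound be from the radius?

A dissipative Hamiltonian (DH) system over $\mathbb F\in\{\mathbb R,\mathbb C\}$ is
$$\dot x=(J-R)Qx,\qquad J^*=-J,\quad R\succeq0,\quad Q\succ0. \tag{1.1}$$
Throughout, (1.1) is asymptotically stable and the restriction matrix $B\in\mathbb F^{n,m}$ has full column rank. We replace $J$ and $R$ by $J+B\Delta_JB^*$ and $R+B\Delta_RB^*$, with $\Delta_J$ skew-Hermitian and $\Delta_R$ Hermitian. The matrix $\Delta=\Delta_J-\Delta_R$ satisfies $\|\Delta\|_F^2=\|\Delta_J\|_F^2+\|\Delta_R\|_F^2$. We call it *structure preserving* if $R+B\Delta_RB^*\succeq0$. As in [1], a matrix is *dissipative* if its Hermitian part is positive semidefinite. For $\Delta$ this means $\Delta_R\preceq0$.

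The *structured stability radius* $r_{\mathbb F}^{S_d}$ is the infimum of $\|\Delta\|_F$ over all dissipative, structure-preserving $\Delta\in\mathbb F^{m,m}$ that create an eigenvalue on the imaginary axis. For $\omega\in\mathbb R$, let
$$L(\omega)=i\omega Q^{-1}-J+R,\qquad G(\omega)=B^*L(\omega)^{-1}B,\qquad \beta=\frac1{\sup_\omega\|G(\omega)\|}.$$
The transfer function $G(\omega)$ is dissipative. The *unstructured radius* $\beta$ is the smallest norm of an arbitrary complex $\Delta$ that creates an imaginary eigenvalue [8].

If $i\omega$ is such an eigenvalue, then $\Delta u=v$ for a pair with $u=G(\omega)v\ne0$. Up to common scaling and unitary transformations, a pair is described by
$$z=\frac{u^*v}{\|u\|^2},\qquad \tau=\frac{\|v\|^2}{\|u\|^2}.$$
Let $\mathcal W$ be the set of all points $(z,\tau)$ arising from $\omega\in\mathbb R$ and $u=G(\omega)v\neq0$. In this notation, [1, Theorem 5.5] states that
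$$r_{\mathbb C}^{S_d}\ \ge\ \ell_0:=\inf_{\mathcal W}\sqrt{2\tau-|z|^2}. \tag{1.2}$$

The proof takes $2\tau-|z|^2$ to be the least squared Frobenius norm of a dissipative mapping from $u$ to $v$. This is incorrect. For $u=(1,0)^T$ and $v=(1,3)^T$ the formula gives $19$, but the dissipative mapping $\left[\begin{smallmatrix}1&-1\\3&1\end{smallmatrix}\right]$ has squared norm $12$. The discrepancy also follows from the work of Gillis and Sicilia [7, Theorem 3.4 and Lemma 3.5] on the related Procrustes problem. Substituting the correct minimal norm lowers the right-hand side of (1.2), so it does not decide whether (1.2) is true.

Structured radii for one coefficient at a time were introduced by Mehl, Mehrmann and Sharma [10, 11]. For joint complex perturbations with $B=I$, Benner, Mehrmann, Prajapati and Sharma [2] gave exact variational formulas in the spectral norm. They observed numerically that the structured radii are often much larger than the unstructured one, and they treated descriptor systems in [3]. The formulas in [2] use $J$ and $R$ separately, whereas our lower bounds use only $\mathcal W$ and allow any $B$. When $G(\omega)$ is invertible, its contribution to $\mathcal W$ is the Davis–Wielandt shell of $G(\omega)^{-1}$ [6], which has been used for other stability criteria [9].

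### 1.1 Contributions and outline of the paper

Section 2 collects auxiliary results. In Section 3 we prove that
$$\beta\ \le\ \ell_0\ \le\ \ell_*:=\frac1{\sup_\omega\nu(G(\omega))}\ \le\ r_{\mathbb C}^{S_d}, \tag{1.3}$$
where $\nu$ is the numerical radius. We also show that the supremum of $\ell_*/\beta$ over all systems is $\sqrt2$.

In Section 4 we determine all quasiconcave costs $\phi\ge\sqrt\tau$ for which $\inf_{\mathcal W}\phi$ is a lower bound for every complex DH system. They are exactly those with $\phi\le\tau/|z|$, and the cost $\tau/|z|$ gives $\ell_*$.

In Section 5 we bound $r_{\mathbb C}^{S_d}$ from above when $B$ is square. For $Q=B=I$ we obtain $r_{\mathbb C}^{S_d}\le9\beta^{1/3}\|J-R\|^{2/3}$, with optimal exponent. We also show that no valid cost, quasiconcave or not, approximates the radius within a constant factor.

In Section 6 we disprove the real bound of [1, Theorem 5.10] and repair it.

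**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $A_H=(A+A^*)/2$, $A_S=(A-A^*)/2$, and $A^\dagger$ for the Moore–Penrose inverse. The numerical radius is $\nu(A)=\max_{\|x\|=1}|x^*Ax|$. Results of [1] are numbered as in its arXiv version.

## 2 Preliminaries

The first lemma restates a standard property of DH systems; compare [10, Lemma 3.1]. The mapping problem in [1] uses only the first of its two equations.

**Lemma 2.1.** *If a structure-preserving $\Delta$ creates the eigenvalue $i\omega$, then there is a unit vector $u$ with*
$$G(\omega)\Delta u=u,\qquad G(\omega)^*\Delta^*u=u .$$

**Proof.** The matrix $\tilde L=L(\omega)-B\Delta B^*$ has a null vector $\xi\ne0$. Since $\tilde L_H\succeq0$ and $\xi^*\tilde L_H\xi=0$, we have $\tilde L_H\xi=0$, and hence $\tilde L^*\xi=0$. With $u=B^*\xi$, these equations read
$$\xi=L(\omega)^{-1}B\Delta u=L(\omega)^{-*}B\Delta^*u .$$
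In particular $u\ne0$. Multiply by $B^*$ and normalize. ∎

The next inequality is known; we believe it is due to S. W. Drury. We include a proof.

**Lemma 2.2.** *If $G$ is dissipative, then $\|G\|\le\sqrt2\,\nu(G)$.*

**Proof.** The scalar case is trivial. Otherwise, compressing $G$ to a plane that contains a leading pair of singular vectors, we may assume that $G=\left[\begin{smallmatrix}\lambda_1&2b\\0&\lambda_2\end{smallmatrix}\right]$ with $b\ge0$. Its numerical range is an elliptical disc with foci $\lambda_1,\lambda_2$ and semi-axes $a=\sqrt{b^2+c^2}$ and $b$, where $c=|\lambda_1-\lambda_2|/2$.

The origin is not an interior point, so it lies on a confocal ellipse with semi-axes $s\ge a$ and $s'=\sqrt{s^2-c^2}\ge b$. In suitably oriented principal axes its coordinates are $(-sC,-s'S)$, with $C,S\ge0$ and $C^2+S^2=1$. Its focal distances $|\lambda_1|,|\lambda_2|$ are $s\pm cC$. The singular values satisfy $(\sigma_1\pm\sigma_2)^2=\|G\|_F^2\pm2|\det G|$, which gives
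$$\|G\|=\sqrt{s^2+b^2}+\sqrt{a^2C^2+b^2S^2}.$$
Using $(X+Y)^2\le\frac32X^2+3Y^2$ and $s^2+b^2=s'^2+a^2$, we obtain
$$\|G\|^2\le C^2\left[\tfrac32(s^2+b^2)+3a^2\right]+S^2\left[\tfrac32(s'^2+a^2)+3b^2\right].$$
The point $(a\sqrt{1-S^2/4},\,bS/2)$ belongs to the numerical range, and $\sqrt{1-S^2/4}\ge C$. Therefore
$$2\nu(G)^2\ge C^2\left[2(s+a)^2\right]+S^2\left[\tfrac32a^2+2(s'+b/2)^2\right].$$
Since $s\ge a\ge b$ and $s'\ge b$, each bracket here is at least the corresponding bracket above. ∎

To turn an example at one frequency into an example for the radius, we need damping that vanishes at $\omega=\pm1$, is large away from these points, and is almost real everywhere. We obtain it from geometrically spaced dampers, as in classical circuits of nearly constant phase.

Let $A_0\in\mathbb F^{m,m}$ be dissipative, $E_0\succ0$, $N\ge3$ and $b_k=2^k/N$. Denote by $\Sigma_N(A_0,E_0)$ the system
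$$
\begin{aligned}
E_0\dot u&=-A_0u-\tfrac1N\textstyle\sum_k(u-p_k),\\
b_k\dot p_k&=\tfrac1N(u-p_k)-b_kq_k,\qquad b_k\dot q_k=b_kp_k\qquad(1\le k\le N^2).
\end{aligned}
$$
With $\xi=(u,p_1,q_1,p_2,q_2,\dots)$, this has the form $Q^{-1}\dot\xi=(J-R)\xi$, where
$$\xi^*R\xi=\operatorname{Re}u^*A_0u+\tfrac1N\textstyle\sum_k\|u-p_k\|^2\ge0 .$$
It is therefore a DH system over $\mathbb F$ in the variable $x=Q^{-1}\xi$. We take $B=[I_m\ 0]^T$.

**Lemma 2.3.** *Suppose that $A_0\pm iE_0$ are invertible. Then $\Sigma_N(A_0,E_0)$ is asymptotically stable, and*
$$G(\omega)^{-1}=A_0+i\omega E_0+f_N(\omega)I,\qquad f_N(\omega)=\frac1N\sum_{k=1}^{N^2}\frac{2^k(1-\omega^2)}{2^k(1-\omega^2)+i\omega}.$$
*Moreover:*

1. *$f_N(\pm1)=0$, $\operatorname{Re}f_N\ge0$ and $|\operatorname{Im}f_N|\le4/N$.*
2. *If $\big||\omega|-1\big|\ge2^{-N}$, then $\operatorname{Re}f_N(\omega)\ge(N-1)/2$.*
3. *If $\Delta\in\mathbb F^{m,m}$ and $A_0-\Delta$ are dissipative and $A_0-\Delta+iE_0$ is singular, then $r^{S_d}_{\mathbb F}\le\|\Delta\|_F$.*

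**Proof.** At frequency $\omega$, the last two equations have the unique solution
$$q_k=\frac{u}{2^k(1-\omega^2)+i\omega},\qquad p_k=i\omega q_k .$$
So $A_0+i\omega E_0+f_N(\omega)I$ is the Schur complement of $L(\omega)$ on the variable $u$.

For $\omega\ne\pm1$, the $k$th summand of $f_N$ is $1/(1+ix_k)$, where $x_k=2^{-k}\omega/(1-\omega^2)$. Its real part is positive, so the Schur complement is invertible. At $\omega=\pm1$ it is invertible by assumption. This proves asymptotic stability and the formula for $G$.

The imaginary part of the $k$th summand has modulus at most $\min(|x_k|,1/|x_k|)$. Summing two geometric series gives item 1. Under the hypothesis of item 2, we have $|x_k|\le1$ for $k\ge N$, and each such summand has real part at least $1/2$.

In item 3, the perturbed system is $\Sigma_N(A_0-\Delta,E_0)$. It is a DH system with the eigenvalue $i$. ∎

## 3 A numerical radius bound

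The bound rests on the following inequality, which holds for arbitrary square matrices. Its proof averages over the circle, a classical device for the numerical radius (see, for example, [5]).

**Lemma 3.1.** *Let $\|u\|=1$, $Gy=u$ and $G^*y'=u$. Then*
$$\nu(G)\ge\frac1\rho,\qquad\text{where}\quad\rho^2=\|y\|^2+\|y'\|^2-|u^*y|^2 .$$

**Proof.** Put $a=u^*y$. Then $y'^*u=y'^*Gy=a$, so $\rho\ge|a|$. Also $\rho\geq\|y'\|>0$, and
$$u^*Gy=y'^*Gu=1,\qquad y^*Gy=y'^*Gy'=\bar a .$$
For $0<t<1/\rho$, define a summable two-sided sequence by
$$v_0=u,\qquad v_{-k}=t(ta)^{k-1}y,\qquad v_k=t(t\bar a)^{k-1}y'\qquad(k\ge1).$$
The identities above determine every product $v_{k+1}^*Gv_k$. They give
$$\sum_{k\in\mathbb Z}v_{k+1}^*Gv_k=2t+\frac{2t^3|a|^2}{1-t^2|a|^2}=\frac{2t}{1-t^2|a|^2},\qquad \sum_{k\in\mathbb Z}\|v_k\|^2=\frac{1+t^2\rho^2}{1-t^2|a|^2}.$$
With $v(\theta)=\sum_kv_ke^{ik\theta}$, Parseval's identity yields
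$$\Big|\sum_kv_{k+1}^*Gv_k\Big|=\Big|\frac1{2\pi}\int_0^{2\pi}e^{i\theta}v(\theta)^*Gv(\theta)\,d\theta\Big|\le\nu(G)\sum_k\|v_k\|^2 .$$
Hence $\nu(G)\ge2t/(1+t^2\rho^2)$. Let $t\to1/\rho$. ∎

**Theorem 3.2.** *If a structure-preserving $\Delta$, not necessarily dissipative, creates the eigenvalue $i\omega$, then*
$$\|\Delta\|_F\;\nu(G(\omega))\ge1 . \tag{3.1}$$
*Consequently (1.3) holds. Moreover, $\ell_*\le\sqrt2\,\beta$.*

**Proof.** Take $u$ from Lemma 2.1, and apply Lemma 3.1 with $y=\Delta u$ and $y'=\Delta^*u$. In an orthonormal basis starting with $u$, the number $\rho^2$ is the sum of the squared moduli of the entries in the first row and first column of $\Delta$. Thus $\rho\le\|\Delta\|_F$. This proves (3.1), and hence $\ell_*\le r_{\mathbb C}^{S_d}$.

Since $\tau/|z|=\|v\|^2/|v^*G(\omega)v|$, we have $\ell_*=\inf_{\mathcal W}\tau/|z|$. Similarly, $\beta=\inf_{\mathcal W}\sqrt\tau$. The inequalities $\beta\le\ell_0\le\ell_*$ now follow from $|z|^2\le\tau$ and
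$$\frac{\tau^2}{|z|^2}=2\tau-|z|^2+\frac{(\tau-|z|^2)^2}{|z|^2}.$$
The last assertion follows from Lemma 2.2. ∎

At a fixed frequency, the same argument proves the lower bound for the backward error in the first assertion of [1, Theorem 5.4].

**Example 3.3.** The factor $\sqrt2$ is sharp, and $\ell_*$ can be strictly larger than $\ell_0$. Consider $\Sigma_N(A_0,I/N)$ with
$$A_0=\begin{bmatrix}0&-\sqrt3\\ \sqrt3&2\end{bmatrix},$$
and let $N\to\infty$. At $\omega=1$, the vector $u=(\sqrt3,-1)^T/2$ gives $(z,\tau)\to(1/2,1)$. Hence $\limsup\beta\le1$ and $\limsup\ell_0\le\sqrt7/2$.

By Lemma 2.3, as $N\to\infty$ every limit point of the values of $G$ is either $0$ or $(A_0+tI)^{-1}$ with $t\ge0$. With $c=1+t$, the numerical range of the latter matrix has boundary $(c+\cos\theta+i\sqrt3\sin\theta)/(c^2+2)$. The squared modulus of such a point is
$$\frac{c^2+3+2c\cos\theta-2\cos^2\theta}{(c^2+2)^2}\le\frac{3}{2(c^2+2)}\le\frac12 .$$
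So $\liminf\ell_*\ge\sqrt2$, and $\ell_*/\beta\to\sqrt2$.

**Remark 3.4.** The bound can be certified by the usual level-set test [4]. Put $A=(J-R)Q$ and $C_\theta=e^{i\theta}B^*Q$. For $\gamma>0$, the number $1/\gamma$ is an eigenvalue of $(e^{i\theta}G(\omega))_H$ exactly when $i\omega$ is an eigenvalue of
$$\begin{bmatrix}A&0\\0&-A^*\end{bmatrix}+\frac\gamma2\begin{bmatrix}B\\-C_\theta^*\end{bmatrix}\begin{bmatrix}C_\theta&B^*\end{bmatrix}.$$
Test $k\ge3$ equally spaced angles $\theta$. If one of these matrices has an imaginary eigenvalue, then $\ell_*\le\gamma$. If none does, then $\ell_*\ge\gamma\cos(\pi/k)$, because $G(\omega)\to0$ as $|\omega|\to\infty$. This avoids the nonconvex minimization in (1.2).

## 4 Optimality of the bound

For every system, $\mathcal W$ lies in the convex set
$$\mathcal D=\{(z,\tau):\ \operatorname{Re}z\ge0,\ |z|^2\le\tau,\ \tau>0\}.$$

**Definition 4.1.** A *cost* is a function $\phi:\mathcal D\to[0,\infty]$. It is *valid* if $\inf_{\mathcal W}\phi\le r_{\mathbb C}^{S_d}$ for every asymptotically stable complex DH system and every $B$ of full column rank. It is *quasiconcave* if all the sets $\{\phi\ge\gamma\}$ are convex.

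Quasiconcavity has a direct meaning here. For two uncoupled systems with invertible transfer functions, the points of the combined system are convex combinations of points of the two parts. A quasiconcave cost therefore gives the combined system the smaller of the two separate bounds. The costs $\sqrt\tau$, $\sqrt{2\tau-|z|^2}$ and $\tau/|z|$ are all quasiconcave. For $z\neq0$, the last one is the Frobenius norm of the rank-one dissipative mapping $vv^*/(v^*u)$.

**Theorem 4.2.** *Let $\phi$ be a quasiconcave cost with $\phi\ge\sqrt\tau$. Then $\phi$ is valid if and only if $\phi\le\tau/|z|$ on $\mathcal D$.*

**Proof.** Sufficiency follows from Theorem 3.2. For necessity, suppose that $\phi>\gamma>\tau/|z|$ at some point. We construct a system on which $\phi$ fails.

*Normalization.* Replacing $B$ by $\gamma^{-1/2}B$ multiplies the radius by $\gamma$ and sends $(z,\tau)$ to $(\gamma z,\gamma^2\tau)$. We may therefore replace $\phi$ by $\phi(\gamma z,\gamma^2\tau)/\gamma$, and assume that
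$$\phi(z_0,\tau_0)\ge1,\qquad\tau_0<|z_0|$$
at some point of $\mathcal D$. Moving this point slightly towards $(1,1)$ preserves both properties, so we may also assume $\operatorname{Re}z_0>0$. Write $z_0=\alpha\zeta$ with $\alpha=|z_0|$. Then $\alpha^2\le\tau_0<\alpha<1$, and so
$$k:=\frac{1-\alpha}{1-\tau_0}<1 .$$

*The system.* For small $\varepsilon>0$, let
$$a=\sqrt{1-2\varepsilon^2-\varepsilon^3},\qquad K=\begin{bmatrix}0&-1\\1&1\end{bmatrix},\qquad A_0=\zeta(aI+\varepsilon K).$$
Consider $\Sigma_N(A_0,I/N)$ with $N\ge\varepsilon^{-4}$. Lemma 2.3 applies because $(A_0)_H\succ0$.

*The radius is less than one.* Put
$$h=\frac{\varepsilon^2(\operatorname{Im}\zeta)^2}{a\operatorname{Re}\zeta},\qquad \Delta=\begin{bmatrix}\zeta a+i/N&-\zeta\varepsilon\\ \zeta\varepsilon&h\end{bmatrix}.$$
The matrix $\Delta_H$ has positive trace and determinant zero, so $\Delta$ is dissipative. So is
$$A_0-\Delta=\operatorname{diag}\big(-i/N,\ \zeta(a+\varepsilon)-h\big),$$
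and $A_0-\Delta+iI/N$ is singular. Lemma 2.3 gives
$$(r_{\mathbb C}^{S_d})^2\le a^2+2\varepsilon^2+O(\varepsilon^4)=1-\varepsilon^3+O(\varepsilon^4)<1 .$$

*The bound is at least one.* At points of $\mathcal W$ with $\tau\ge1$ we have $\phi\ge1$ by assumption. Consider a point with $\tau<1$. All estimates below are uniform over such points as $\varepsilon\to0$.

The point comes from a unit vector $u$ and $v=(A_0+gI)u$, where $g=f_N(\omega)+i\omega/N$. Since $0\le\operatorname{Re}g\le\operatorname{Re}z<1$, Lemma 2.3 gives $|\omega|<2$ and $|\operatorname{Im}g|\le6\varepsilon^4$. We have $\operatorname{Re}u^*A_0u>0$ and $\operatorname{Re}u^*Ku=|u_2|^2$, so
$$
\begin{aligned}
\tau&=\|A_0u\|^2+2\operatorname{Re}(\bar g\,u^*A_0u)+|g|^2\\
&\ge1-2\varepsilon^2+2a\varepsilon|u_2|^2+\varepsilon^2\|Ku\|^2+|g|^2-O(\varepsilon^3).
\end{aligned}
$$
As $\tau<1$, this forces $|u_2|^2=O(\varepsilon)$ and $g=O(\varepsilon)$. Hence $\|Ku\|\to1$ and $u^*Ku\to0$. Also $\tau-|z|^2=\varepsilon^2(\|Ku\|^2-|u^*Ku|^2)$. We conclude that
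$$z\to\zeta,\qquad0<1-\tau\le\varepsilon^2(1+o(1)),\qquad\tau-|z|^2=\varepsilon^2(1+o(1)). \tag{4.1}$$

Put $s=(1-\tau)/(1-\tau_0)$ and $z_1=(z-sz_0)/(1-s)$, so that
$$(z,\tau)=s\,(z_0,\tau_0)+(1-s)\,(z_1,1).$$
For small $\varepsilon$ we have $0<s<1$ and $\operatorname{Re}z_1>0$. By (4.1),
$$
\begin{aligned}
(1-s)^2(1-|z_1|^2)&=1-|z|^2-2s\big(1-\operatorname{Re}(\bar z_0z)\big)+s^2(1-\alpha^2)\\
&\ge(\tau-|z|^2)+(1-\tau)\big(1-2k+o(1)\big)\\
&\ge\varepsilon^2\big(\min\{1,\,2-2k\}+o(1)\big)>0 .
\end{aligned}
$$
Thus $(z_1,1)\in\mathcal D$ and $\phi(z_1,1)\ge1$. Quasiconcavity gives $\phi(z,\tau)\ge1$. Therefore $\inf_{\mathcal W}\phi\ge1>r_{\mathbb C}^{S_d}$, and $\phi$ is not valid. ∎

**Remark 4.3.** The squared cost in (1.2) is $|z|^2+2(\tau-|z|^2)$. The coefficient $2$ cannot be increased, even locally and without quasiconcavity. Indeed, suppose that $\phi\ge\sqrt\tau$ on $\mathcal D$, and that $\phi^2\ge|z|^2+c(\tau-|z|^2)$ with $c>2$ near a point $(\zeta,1)$, where $|\zeta|=1$ and $\operatorname{Re}\zeta>0$. Then (4.1) gives $\inf_{\mathcal W}\phi\ge1$ for the system above, so $\phi$ is not valid.

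## 5 The gap between the structured and unstructured radii

For rectangular $B$ the structured radius may be infinite. For square $B$ it is controlled by the condition number of the transfer function.

**Theorem 5.1.** *Let $B$ be square, let $\omega$ maximize $\|G(\omega)\|$, and put $\kappa=\|G(\omega)\|\,\|G(\omega)^{-1}\|$. Then*
$$r_{\mathbb C}^{S_d}\le4\kappa^{2/3}\beta .$$
*In particular, if $Q=B=I$, then $r_{\mathbb C}^{S_d}\le9\beta^{1/3}\|J-R\|^{2/3}$.*

**Proof.** Let $M=G(\omega)^{-1}=B^{-1}L(\omega)B^{-*}$, $H=M_H$ and $S=M_S$. After scaling $B$, we may assume $\|M\|=1$. Write $\beta=\sigma_{\min}(M)=\delta^3$. The first claim becomes $r_{\mathbb C}^{S_d}\le4\delta$.

For a unit vector $u$, we add the semidefinite and skew-Hermitian mappings used in [10]:
$$\Delta=\frac{Huu^*H}{u^*Hu}+S-(I-uu^*)S(I-uu^*).$$
Here and below, the fraction is zero if $Hu=0$. We have $0\preceq\Delta_H\preceq H$ and $(M-\Delta)u=0$. Since $R=BHB^*$, the perturbation is structure preserving, and
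$$(r_{\mathbb C}^{S_d})^2\le\Big(\frac{u^*H^2u}{u^*Hu}\Big)^2+2\|Su\|^2 . \tag{5.1}$$
The right-hand side is at most $3$, which settles the case $\delta\ge1/2$.

Let $\delta<1/2$, and choose a unit vector $x$ with $\|Mx\|=\delta^3$. Then $\|Hx\|^2\le x^*Hx\le\delta^3$, so $\|Sx\|\le\delta^3+\delta^{3/2}\le\delta$. Let $x'$ be the projection of $x$ onto the spectral subspace of $H$ for $[0,\delta]$. Then
$$\|x-x'\|^2\le x^*Hx/\delta\le\delta^2,\qquad\|x'\|^2\ge\tfrac34,\qquad\|Sx'\|\le2\delta .$$
With $u=x'/\|x'\|$, the right-hand side of (5.1) is at most $\delta^2+\frac{32}3\delta^2<16\delta^2$.

Finally, for $Q=B=I$ we have $|\omega|\le\|J-R\|+\beta\le2\|J-R\|$. Hence $\kappa\le3\|J-R\|/\beta$, and the second claim follows from $4\cdot3^{2/3}<9$. ∎

The next result shows that these exponents are optimal. It also limits every valid cost, with no further assumption on the cost.

**Theorem 5.2.** *For $0<\delta\le1/2$, let*
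$$Q=B=I_2,\qquad J=\begin{bmatrix}0&0\\0&i\end{bmatrix},\qquad R=\delta\begin{bmatrix}\delta^2&\delta\\ \delta&1\end{bmatrix}.$$
*This system is asymptotically stable, $\|J-R\|\le2$, and $r_{\mathbb C}^{S_d}\ge\delta$. However, $\inf_{\mathcal W}\phi\le2\delta^3$ for every valid cost $\phi$. In particular, $\beta\le2\delta^3$.*

**Proof.** The norm bound is immediate. The kernel of $R$ is spanned by $\xi=(1,-\delta)^T$, which is not an eigenvector of $J$. So the system is asymptotically stable.

Since $R$ has rank one, $0\preceq R+\Delta_R\preceq R$ implies that $R+\Delta_R$ is a multiple of $R$. If it is zero, then $\|\Delta_R\|_F\ge\delta$. Otherwise, an imaginary eigenvalue requires $\xi$ to be an eigenvector of $J+\Delta_J$. In an orthonormal basis containing $\xi/\|\xi\|$, both off-diagonal entries of $J$ have modulus $\delta/(1+\delta^2)$, and $\Delta_J$ must cancel them. Thus $\|\Delta_J\|_F\ge\sqrt2\delta/(1+\delta^2)\ge\delta$.

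We have $|\det(J-R)|=\delta^3$ and $|\operatorname{trace}(J-R)|\ge1$, so $J-R$ has an eigenvalue $\lambda$ with $|\lambda|\le2\delta^3$. Taking $u$ to be a corresponding eigenvector shows that $\mathcal W$ contains all the points of the scalar DH system $\dot x=\lambda x$ with $Q=B=1$. That system has structured radius $|\operatorname{Re}\lambda|$. Validity of $\phi$ for the scalar system gives $\inf_{\mathcal W}\phi\le2\delta^3$. ∎

The same exponents are optimal for the spectral-norm version of this radius in [2]. The upper bound carries over because $\|\cdot\|\le\|\cdot\|_F$, and the proof of Theorem 5.2 gives the lower bound $\delta/\sqrt2$.

## 6 Real stability radius

Let the system and $B$ be real. To complex vectors $u\ne0$ and $v$ we attach the real matrices
$$D=[v\ \ \bar v]\,[u\ \ \bar u]^\dagger,\qquad P=[u\ \ \bar u]\,[u\ \ \bar u]^\dagger,$$
and the number
$$F(D,P)=2\|D\|_F^2-\|PD\|_F^2=\|D\|_F^2+\|(I-P)D\|_F^2 .$$
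These do not change when $u$ and $v$ are multiplied by the same nonzero scalar. Define
$$\ell_{\mathbb R}(J,R)^2=\inf\big\{F(D,P):\ \omega\in\mathbb R,\ u=G(\omega)v\ne0,\ \operatorname{Re}u^*v\ge|u^Tv|\big\}.$$
Under the substitution $u=B^TQx$, $Bv=(i\omega I-(J-R)Q)x$, the infimum at fixed $\omega$ is the bound in [1, Theorem 5.10]. That theorem would therefore imply $r_{\mathbb R}^{S_d}\ge\ell_{\mathbb R}(J,R)$.

**Theorem 6.1.**

1. *There is a real asymptotically stable DH system, with $B$ of rank three, for which $r_{\mathbb R}^{S_d}<\ell_{\mathbb R}(J,R)$.*
2. *Every real asymptotically stable DH system satisfies*
$$(r_{\mathbb R}^{S_d})^2\ge\tfrac12\big(\ell_{\mathbb R}(J,R)^2+\ell_{\mathbb R}(-J,R)^2\big).$$

For the first part, we perturb a family on which the real bound is asymptotically exact. Let
$$j=\tfrac1{10},\qquad c=\tfrac1{100},\qquad F_0=1+2j^2+2c,\qquad\gamma=N^{-1/2},$$
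$$A_0=\begin{bmatrix}1&-j&0\\ j&1&0\\0&0&0\end{bmatrix},\qquad E_0=\operatorname{diag}(\gamma c,\ 2\gamma c,\ 1/\gamma).$$
Let $\mathcal K_N$ be the set of pairs $(D,P)$ obtained from $v=(A_0+i\omega E_0+f_N(\omega)I)u$, where $\omega\in\mathbb R$ and $u,\bar u$ are linearly independent. For these pairs $Du=v$.

**Lemma 6.2.** *Let $(D_N,P_N)\in\mathcal K_N$ along a sequence $N\to\infty$, with $\limsup F(D_N,P_N)\le F_0$. Then*
$$F(D_N,P_N)\to F_0,\qquad P_N\to\operatorname{diag}(1,0,1),\qquad(D_N)_{21}\to j .$$

**Proof.** It suffices to find these limits along a further subsequence of any given subsequence. We drop the index $N$. By conjugation we may assume $\omega\ge0$.

The number $t=\operatorname{Re}f_N(\omega)$ satisfies $t\le\operatorname{Re}u^*Du/\|u\|^2\le\|D\|$, so it is bounded. Lemma 2.3 then gives $\omega\to1$. Put $E=\omega E_0+\operatorname{Im}f_N(\omega)I$. Since $|\operatorname{Im}f_N|\le4\gamma^2$, each diagonal entry of $E$ equals that of $E_0$ times $1+o(1)$.

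After scaling, $u=p+i\gamma sq$ with real orthonormal vectors $p,q$ and $0<\gamma s\le1$. The equation $Du=v$ becomes
$$Dp=(A_0+tI)p-\gamma sEq,\qquad Dq=(A_0+tI)q+\frac{Ep}{\gamma s}. \tag{6.1}$$
As $D$ is bounded, the third row of the second equation gives $p_3\to0$. Its first two rows then show that $1/s$ is bounded. The third row of the first equation shows that $sq_3$ is bounded.

Pass to a subsequence on which $D,P,p,q,t$ converge and $s$ converges in $(0,\infty]$. We use the same letters for the limits, and write
$$a=1+t,\quad p=(\cos\theta,\sin\theta,0)^T,\quad p'=(-\sin\theta,\cos\theta,0)^T,\quad q=Sp'+Ce_3,$$
where $S^2+C^2=1$.

If $s=\infty$, then $C=0$, and the first two rows of (6.1) give $p^TDp=q^TDq=a$. Then $F\ge2>F_0$, a contradiction. So $s$ is finite, and
$$Dp=ap+jp'-sCe_3,\qquad p^TDq=\frac{c_1}s-jS,\qquad g:=p'^TDq=aS+\frac{c_2}s,$$
where $c_1=c(1+\sin^2\theta)$ and $c_2=c\sin\theta\cos\theta$.

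The range of $I-P$ is spanned by the unit vector $Cp'-Se_3$. With $h=sC^2-c_1/s$, we get
$$
\begin{aligned}
F&\ge a^2+j^2+s^2C^2+(c_1/s-jS)^2+g^2+C^2(j+sS)^2\\
&=a^2+2j^2+h^2+2jSh+2c_1C^2+2s^2C^2S^2+g^2 .
\end{aligned}
$$
Put $Y=2c\sin^2\theta+h^2/2+g^2$. Since $a\ge1$, $c_1\le2c$ and $h^2/2+2jSh\ge-2j^2S^2$, it follows that
$$F\ge F_0+Y-(2j^2+4c)S^2 . \tag{6.2}$$

It remains to bound $S$. The identity $(c_1/s)^2=c_1C^2-hc_1/s$ implies $(c_1/s)^2\le2c_1+h^2$. Multiplying by $(c_2/c_1)^2\le1$ gives $(c_2/s)^2\le2c\sin^2\theta+h^2$. Hence
$$S^2\le2g^2+2(c_2/s)^2\le4Y .$$
As $2j^2+4c=0.06$, inequality (6.2) gives $F\ge F_0+0.76\,Y$. But $F\le F_0$, so $F=F_0$ and $Y=0$. Thus $\sin\theta=S=0$, which gives $P=\operatorname{diag}(1,0,1)$ and $D_{21}=j$. ∎

**Proof of Theorem 6.1.** *Part 1.* By Lemma 6.2,
$$\eta_N:=\max\{0,\ F_0-\inf\nolimits_{\mathcal K_N}F\}\to0 .$$
Let $\delta=\sqrt{\eta_N}+1/N$ and $Z=e_1e_2^T+e_2e_1^T$. We consider $\Sigma_N(A_0+\delta Z,E_0)$ for large $N$. The matrices $A_0+\delta Z\pm iE_0$ are block diagonal, with one block having positive definite Hermitian part and the other equal to $\pm i/\gamma$. So Lemma 2.3 applies.

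We first bound the radius. The matrix
$$\Delta=\begin{bmatrix}1&\delta-j&\sqrt c\\ \delta+j&\delta^2&0\\-\sqrt c&0&0\end{bmatrix}$$
is dissipative, and so is
$$A_0+\delta Z-\Delta=\begin{bmatrix}0&0&-\sqrt c\\0&1-\delta^2&0\\ \sqrt c&0&0\end{bmatrix}.$$
Adding $iE_0$ to the latter gives a singular matrix. Hence
$$(r_{\mathbb R}^{S_d})^2\le\|\Delta\|_F^2=F_0+2\delta^2+\delta^4. \tag{6.3}$$

We now show that $\ell_{\mathbb R}^2\ge F_0+j\delta$ for large $N$. Vectors with $u,\bar u$ independent give the pairs $(D+\delta ZP,P)$, where $(D,P)\in\mathcal K_N$. Suppose that $F(D+\delta ZP,P)<F_0+j\delta$ along a sequence $N\to\infty$. Then $D$ is bounded and $\limsup F(D,P)\le F_0$, so Lemma 6.2 applies. It gives $ZP\to e_2e_1^T$ and $D_{21}\to j$. Expanding the quadratic form $F(\cdot,P)$, we find
$$F(D+\delta ZP,P)\ge F(D,P)+(4j+o(1))\delta\ge F_0-\delta^2+(4j+o(1))\delta ,$$
a contradiction.

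If $u,\bar u$ are dependent, we may take $u$ real with $\|u\|=1$. The constraint $\operatorname{Re}u^*v\ge|u^Tv|$ then forces
$$u^T\big(\omega E_0+\operatorname{Im}f_N(\omega)I\big)u=0 .$$
For large $N$, this matrix is definite whenever $\big||\omega|-1\big|<2^{-N}$. So Lemma 2.3 gives $\operatorname{Re}f_N(\omega)\ge(N-1)/2$. Here $D=(\operatorname{Re}v)u^T$, and therefore $F\ge(N-1)^2/4$.

Thus $\ell_{\mathbb R}^2\ge F_0+j\delta$, which exceeds the right-hand side of (6.3) for large $N$.

*Part 2.* Let a real, dissipative, structure-preserving $\Delta$ create the eigenvalue $i\omega$, and take $u$ from Lemma 2.1. The system with $J$ replaced by $-J$ is asymptotically stable, and its transfer function at $-\omega$ is $G(\omega)^*$.

Since $|u^T\Delta_Hu|\le u^*\Delta_Hu$, the pair $(u,\Delta u)$ is admissible for $\ell_{\mathbb R}(J,R)$, and $(u,\Delta^Tu)$ is admissible for $\ell_{\mathbb R}(-J,R)$. The corresponding matrices $D$ are $\Delta P$ and $\Delta^TP$, and
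$$F(\Delta P,P)+F(\Delta^TP,P)=2\|\Delta\|_F^2-2\|(I-P)\Delta(I-P)\|_F^2\le2\|\Delta\|_F^2 .$$
Taking the infimum over $\Delta$ completes the proof. ∎

**Remark 6.3.** The proof of part 1 uses compactness, and gives neither an explicit $N$ nor the largest possible ratio $\ell_{\mathbb R}/r_{\mathbb R}^{S_d}$. By part 2, that ratio is at most $\sqrt2$. The bound $\ell_*\le r_{\mathbb R}^{S_d}$ always holds, by Theorem 3.2.

## 7 Conclusion

For structure-preserving perturbations measured in the Frobenius norm, the norm of the transfer function in the classical stability bound can be replaced by its numerical radius. This establishes and strengthens the complex bound of [1], and it is optimal among quasiconcave costs that dominate the unstructured one. For $Q=B=I$ and bounded $J-R$, the complex structured radius can be of order $\beta^{1/3}$, which no valid cost detects in the example of Theorem 5.2. The real bound of [1] fails, but it holds after its square is averaged over $J$ and $-J$.

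We have not determined how much a valid cost that is not quasiconcave can gain over $\ell_*$, nor the optimal cost for real perturbations.

## References

[1] M. K. Baghel, N. Gillis and P. Sharma, *Characterization of the dissipative mappings and their application to perturbations of dissipative-Hamiltonian systems*, arXiv:2104.01170, 2021.

[2] P. Benner, V. Mehrmann, A. Prajapati and P. Sharma, *Computation of structured stability radii for dissipative-Hamiltonian systems*, arXiv:2511.14935, 2025.

[3] P. Benner, V. Mehrmann, A. Prajapati and P. Sharma, *Characterization of stability radii for robustly asymptotically stable dissipative Hamiltonian differential-algebraic systems*, arXiv:2605.13891, 2026.

[4] R. Byers, *A bisection method for measuring the distance of a stable matrix to the unstable matrices*, SIAM J. Sci. Statist. Comput. 9 (1988), 875–881.

[5] M. J. Crabb, *The powers of an operator of numerical radius one*, Michigan Math. J. 18 (1971), 253–256.

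[6] C. Davis, *The shell of a Hilbert-space operator*, Acta Sci. Math. (Szeged) 29 (1968), 69–86.

[7] N. Gillis and S. Sicilia, *Minimum-norm solutions of the non-symmetric semidefinite Procrustes problem*, arXiv:2406.02203, 2024.

[8] D. Hinrichsen and A. J. Pritchard, *Stability radius for structured perturbations and the algebraic Riccati equation*, Systems Control Lett. 8 (1986), 105–113.

[9] I. Lestas, *Large scale heterogeneous networks, the Davis–Wielandt shell, and graph separation*, SIAM J. Control Optim. 50 (2012), 1753–1774.

[10] C. Mehl, V. Mehrmann and P. Sharma, *Stability radii for linear Hamiltonian systems with dissipation under structure-preserving perturbations*, SIAM J. Matrix Anal. Appl. 37 (2016), 1625–1654.

[11] C. Mehl, V. Mehrmann and P. Sharma, *Stability radii for real linear Hamiltonian systems with perturbed dissipation*, BIT Numer. Math. 57 (2017), 811–843.
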